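# The Price of Stability in Sparse Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured Fenchel-Young model predicts a point of a $D$-dimensional polytope, and Carathéodory's theorem turns this point into a distribution over at most $D+1$ structures. We ask how sparse that distribution can be if it must also depend stably on the scores. We construct binary output spaces on which every way of meeting Carathéodory's bound has Lipschitz constant $2^{\Omega(D)}$, although two more structures reduce the constant to $O(D)$. Over all polytopes, the support needed to inherit the stability of dense distributions lies between $5\lfloor (D+1)/4\rfloor$ and $4(D+1)$, so the excess over Carathéodory's bound is of order exactly $D$. With $3(D+1)^2$ structures, only a polynomial factor of stability is lost. Finally, we show that fixed score offsets make structured sparsemax almost as sparse as Carathéodory's bound, and we prove a lower bound on the separation margin that this costs.

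## 1 Introduction

Sparse distributions over combinatorial objects let a model evaluate the expectation of an arbitrary downstream function by visiting only a few trees, sequences or matchings (Niculae et al., 2018b; Correia et al., 2020). Training such a model means differentiating that expectation. The distribution should therefore change little when the scores change little.

Blondel, Martins and Niculae (2020, §7) describe two ways to obtain a structured distribution from a Fenchel-Young loss. Regularizing the **distribution**, as in structured sparsemax, makes it unique, but its support can be exponentially large. Regularizing the **mean**, as in SparseMAP (Niculae et al., 2018a), gives a small support by Carathéodory's theorem, but leaves the distribution undetermined. Uniqueness alone is easy to restore by fixing a triangulation. What remains unclear is whether a sparse choice can be stable.

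**This paper.** We show that, with either kind of regularization, stability rules out Carathéodory's bound but allows a constant multiple of it. Table 1 summarizes the results. The closest earlier work constructs decompositions that are Lipschitz with an unspecified constant (Nerem et al., 2024) or differentiable almost everywhere (Karalias et al., 2025). We are not aware of an earlier trade-off between support size and stability.

| Regularization | Support | Cost | Proposition |
|---|---|---|---|
| Mean | $D+1$ | Lipschitz constant $2^{\Omega(D)}$ on binary outputs | 1 |
| Mean | below $5\lfloor (D+1)/4\rfloor$ | unbounded loss of stability | 1 |
| Mean | $4(D+1)$ | bounded loss of stability | 2 |
| Mean | $3(D+1)^2$ | polynomial loss of stability | 3 |
| Distribution | $D+r$ | margin $B^{\Theta(d/r)}$ | 4, 5 |

*Table 1: Worst-case cost of sparsity. The last row concerns separable entropies and outputs in $\{0,\dots,B-1\}^d$, with $B\ge d$ and $r\le d/22$.*

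**Notation.** The output space $\mathcal Y\subset\mathbb R^d$ is finite, and $D\ge1$ is the dimension of $\operatorname{conv}(\mathcal Y)$. The matrix $A$ has the elements of $\mathcal Y$ as columns, so a distribution $p\in\triangle^{\mathcal Y}$ has mean $Ap$. We write $\|\cdot\|$ for the Euclidean norm and $[t]_+=\max(t,0)$. The letter $C$ denotes absolute constants. Distances between distributions are measured in $\ell_1$.

**Table of contents.** §2 Decomposition rules; §3 Stability under mean regularization; §4 Sparsity under distribution regularization; §5 Related work; §6 Conclusion; Appendix A Proofs.

## 2 Decomposition rules

In this section, we define our measure of stability and relate it to regularized prediction functions.

> **Definition 1 (Decomposition rule).** A decomposition rule is a map $p:\operatorname{conv}(\mathcal Y)\to\triangle^{\mathcal Y}$ with $Ap(\mu)=\mu$ for all $\mu$. We denote by $\Lambda_K(\mathcal Y)$ the least $L$ for which some rule satisfies
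> $$|\operatorname{supp}p(\mu)|\le K\quad\text{and}\quad\|p(\mu)-p(\tilde\mu)\|_1\le L\|\mu-\tilde\mu\|\qquad\text{for all }\mu,\tilde\mu.$$
> We write $\Lambda_\infty(\mathcal Y)$ when the support is unrestricted.

Any triangulation shows that $\Lambda_{D+1}$ is finite. The Lipschitz constant of a rule is the worst sensitivity of $\mathbb E_{p(\mu)}[f(Y)]$ over downstream functions with $|f|\le1$. Some polytopes, such as flat simplices, are unstable at every support size. To isolate the cost of sparsity, we compare $\Lambda_K$ with $\Lambda_\infty$.

**Relation with SparseMAP.** SparseMAP is the Euclidean projection of the scores $\theta$ onto $\operatorname{conv}(\mathcal Y)$. It is $1$-Lipschitz and fixes the polytope. Hence $\Lambda_K$ is exactly the best Lipschitz constant, as a function of $\theta$, of a $K$-sparse distribution with mean $\operatorname{SparseMAP}(\theta)$.

More generally, let $\hat y(\theta)$ maximize $\langle\theta,\mu\rangle-\Psi(\mu)$ over the polytope, with $\Psi$ strictly convex. If $\nabla\Psi$ is $\beta$-Lipschitz, our lower bounds carry over with a factor $1/\beta$, because $\hat y(\nabla\Psi(\mu))=\mu$. If $\Psi$ is $\gamma$-strongly convex, our upper bounds carry over with a factor $1/\gamma$.

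## 3 Stability under mean regularization

We first give the lower bound (§3.1). We then show that its order cannot be improved (§3.2), and finally obtain polynomial Lipschitz constants (§3.3).

### 3.1 Carathéodory's bound cannot be met stably

> **Proposition 1 (Sparse rules are unstable).** Let $r\ge1$ be an integer. In each case below, there is an output space with $|\mathcal Y|=D+1+2r$ and $\Lambda_\infty(\mathcal Y)\le CD$ that has the stated properties.
>
> 1. **Real outputs.** For any $0<\varepsilon\le1/16$: $D+1=4r$, the diameter lies in $[1,2]$, and $\Lambda_{D+r}(\mathcal Y)\ge 1/(34\varepsilon)$.
> 2. **Binary outputs.** For any even $k\ge4$: $D+1=r(9k+7)$, $\mathcal Y\subset\{0,1\}^{D+1}$, and
> $$\Lambda_{D+r}(\mathcal Y)\ge\frac{2^k}{24\sqrt{9k+7}}.$$

The proof is in §A.1. With $r=1$, the second case shows that any SparseMAP solver returning affinely independent structures is exponentially unstable, however it breaks ties.

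**Geometric picture.** Twist the top of a triangular prism very slightly, as in Schönhardt (1928). Each side folds along a diagonal, which determines the distribution on that side. The three diagonals are cyclically incompatible, so a rule must either use an extra vertex or move very fast. We join $r$ such prisms and use a fixed-point argument to find one prediction at which all $r$ extra vertices are needed. A contracting recurrence encodes an exponentially small twist in binary vectors.

### 3.2 A constant factor suffices

> **Proposition 2 (Linear support).** For every $D$ and $L$ there is a finite $c(D,L)$ such that, if $\mathcal Y$ has diameter $1$ and $\Lambda_\infty(\mathcal Y)\le L$, then $\Lambda_{4(D+1)}(\mathcal Y)\le c(D,L)$.

This is proved in §A.3. Define the **stable Carathéodory number** $K^\star(D)$ as the least support size for which this conclusion holds, for all $L$ and in all dimensions up to $D$. Propositions 1 and 2 give
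$$5\lfloor (D+1)/4\rfloor\;\le\;K^\star(D)\;\le\;4(D+1).$$

### 3.3 Polynomial stability

Proposition 2 relies on compactness and gives no explicit constant. With a larger support, the constant becomes polynomial. We also express it through the facial distance (Peña and Rodríguez, 2019),
$$\Phi(\mathcal Y)=\min_F\operatorname{dist}\big(F,\operatorname{conv}(\mathcal Y\setminus F)\big),$$
where $F$ ranges over the nonempty proper faces of $\operatorname{conv}(\mathcal Y)$.

> **Proposition 3 (Quadratic support).** If $\mathcal Y$ has diameter $1$, then
> $$\Lambda_{3(D+1)^2}(\mathcal Y)\le\Big(D\cdot\min\{\Lambda_\infty(\mathcal Y),\,2/\Phi(\mathcal Y)\}\Big)^{C}.$$

The proof is in §A.4. It treats all faces near the prediction at once, so errors do not compound as they can when vertices are removed one at a time.

**Examples.** Suppose that $\mathcal Y\subset\mathbb Z^d$ and that its hull is described by inequalities with coefficients in $\{0,\pm1\}$. A face $F$ is cut out by at most $d$ of them. The sum of their slacks vanishes on $F$, is at least $1$ on $\mathcal Y\setminus F$, and is $d^{3/2}$-Lipschitz. Thus $\Phi\ge d^{-3/2}$. This covers sequences, arborescences, permutations of $(1,\dots,d)$ and permutation matrices. For each of them, SparseMAP admits a distribution with $O(d^2)$ structures and a polynomial Lipschitz constant.

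## 4 Sparsity under distribution regularization

In this section, we allow the loss to change and ask a generalized entropy to select a sparse distribution. A symmetric, strictly concave entropy cannot do so, since it returns the uniform distribution at $\theta=0$. We therefore give each structure its own term.

> **Definition 2 (Separable entropy and its margin).** A separable entropy is a function $H(p)=\sum_y h_y(p_y)$, where each $h_y$ is continuously differentiable on $[0,1]$ and $h_y(t)+t^2/2$ is concave. Its distribution and its margin are
> $$p(\theta)=\operatorname*{argmax}_{p\in\triangle^{\mathcal Y}}\ \langle\theta,Ap\rangle+H(p),\qquad m(H)=\max_{y\ne z}\big(h_z'(0)-h_y'(1)\big).$$

By the optimality conditions, $m(H)$ is the separation margin, in the sense of Blondel et al. (2020, §5), of the associated loss on $\mathbb R^{\mathcal Y}$. It is the least lead in score that guarantees zero loss.

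Strong concavity fixes the temperature and makes sparse distributions stable. If $p=p(\theta)$ and $\tilde p=p(\tilde\theta)$ are $K$-sparse, then
$$\frac{\|p-\tilde p\|_1^2}{2K}\le\|p-\tilde p\|^2\le\langle p-\tilde p,A^\top(\theta-\tilde\theta)\rangle,$$
so $\|p-\tilde p\|_1\le2K\|A^\top(\theta-\tilde\theta)\|_\infty$.

**Offset sparsemax.** Taking $h_y(t)=\xi_yt-t^2/2$ gives $p_y(\theta)=[\langle\theta,y\rangle+\xi_y-\tau]_+$ for a normalizing threshold $\tau$. The choice $\xi=0$ is structured sparsemax.

> **Proposition 4 (Uniformly sparse entropies).** Let $\mathcal Y\subset\{0,\dots,B-1\}^d$ and $1\le r\le D+1$. There are offsets $\xi$ such that $|\operatorname{supp}p(\theta)|\le D+r$ for **every** $\theta$, and
> $$m(H)\le1+\max\xi-\min\xi\le CD^2(\log B)\,(8DB)^{D/r}.$$

For any fixed $\varepsilon>0$, a support of $\lceil(1+\varepsilon)D\rceil$ thus costs only a polynomial margin. The next result shows that the exponent $D/r$ is needed.

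> **Proposition 5 (Sparsity requires a large margin).** Let $H$ be any separable entropy with $|\operatorname{supp}p(\theta)|\le D+r$ for all $\theta$, where $r\ge1$.
>
> 1. **Integer outputs.** For $B\ge2$ and $r\le d/11$, there is $\mathcal Y\subset\{0,\dots,B-1\}^d$ on which necessarily $m(H)\ge B^{\lfloor d/11\rfloor/r}/(22r)$.
> 2. **Permutation matrices.** On the $N\times N$ permutation matrices, with $N\ge r+5$, necessarily $m(H)\ge2^{(N-r-5)/(2r)}/(22r)$.

The proofs are in §A.5 and §A.6. For $B\ge d$ and $r\le d/22$, the optimal worst-case margin is therefore $B^{\Theta(d/r)}$. For matchings, reaching Carathéodory's bound requires a margin of at least $2^{N/2}/176$, whereas exceeding that bound by one percent allows a polynomial margin.

## 5 Related work

**Sparse latent structure.** Niculae et al. (2018b) and Correia et al. (2020) differentiate through the distribution returned by SparseMAP. Proposition 1 limits the worst-case stability of this approach. Martins (2021) applies sparsemax to randomly perturbed scores. Our offsets are drawn once and must work for all scores simultaneously. Their analysis adapts the moment method of Clarkson and Shor (1989).

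**Convex decompositions.** Continuous barycentric coordinates go back to Kalman (1961), and Difonzo (2023) studies the sensitivity of the set of all representations. Nerem et al. (2024, Theorem 2) give a Lipschitz Birkhoff decomposition with at most $N^2-N+1$ terms, without quantifying the constant. Karalias et al. (2025) give almost everywhere differentiable decompositions for polytopes with an optimization oracle. Both constructions run in polynomial time, which we do not claim for ours. Approximate Carathéodory theorems (Mirrokni et al., 2017) trade support against error in the mean, while we keep the mean exact.

**Tools.** Our proofs use several classical devices: Gale diagrams, the level sets behind the Lovász extension, maximum-volume bases, the Steiner point, and the boundedness of scaled projections (Stewart, 1989). The second part of Proposition 5 relies on a theorem of Kane, Lovett and Rao (2017), who apply it to labelings through a similar coloring argument.

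## 6 Conclusion

Structured distributions can be unique, sparse and stable at once, but not in general at Carathéodory's bound. Several questions remain open. We have not determined the constant in $K^\star(D)$, nor whether linear support suffices in Proposition 3. The binary output spaces of Proposition 1 are built for the purpose, and we do not know whether $\Lambda_{D+1}$ is polynomial for permutation matrices. Finally, our upper bounds are existence results, and efficient versions would be useful.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Indices $i$ are taken modulo $3$. Let $S=\{s\in\mathbb R^3:\sum_is_i=0\}$. We construct a block matrix of full row rank whose kernel is $\{(g_y(s))_y:s\in S\}$, for linear forms $g_y$. Six of its columns, named $a_i$ and $b_i$, will have
$$g_{b_i}(s)=s_i,\qquad g_{a_i}(s)=-(1-\varepsilon)s_i-\varepsilon s_{i-1}.\tag{1}$$
Any other columns are called auxiliary.

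**The real block.** Take $a_i=(e_i,0)$ and $b_i=((1-\varepsilon)e_i+\varepsilon e_{i+1},1)$ in $\mathbb R^4$. Then (1) holds.

**The binary block.** Let $\varepsilon=2^{-k}$. The columns are $a_i$, $b_i$, $b_i'$ and $v_{i,j}^t$, for $1\le j\le k$ and $1\le t\le3$. The rows are the indicator vectors of the following sets:

- $\{b_1,b_2,b_3\}$, and $\{b_i',b_{i+1},b_{i+2}\}$ for each $i$;
- $\{v_{i,j}^t,v_{i,j}^{t'},v_{i,j-1}^1,b_{i-1},b_{i-1}',b_{i+1}\}$ for each $i$, $j$ and $t<t'$, with $v_{i,0}^1$ omitted;
- $\{a_i,v_{i,k}^1,v_{i,k}^2,v_{i,k}^3,b_{i-1}\}$ for each $i$.

There are $9k+9$ columns and $9k+7$ rows. Solving the homogeneous equations in this order gives $g_{b_i}=g_{b_i'}=s_i$, then
$$g_{v_{i,j}^t}=\tfrac13\big(1-(-\tfrac12)^j\big)(s_i-s_{i-1}),$$
and finally (1).

**Common properties.** Let $A_1$ be either block, with $N$ columns. Set the weights of $b_1,b_2$ to zero and solve successively for the others. This gives a linear solution $p^0(x)$ of $A_1p=x$ with $\|p^0(x)\|_\infty\le C\|x\|$. In the binary case, the constant does not depend on $k$ because the recurrence in $j$ contracts by $1/2$.

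Nonzero kernel vectors have more than two nonzero entries, so the columns are distinct. By cyclic symmetry, $\sum_yg_y=0$, so the columns lie in an affine hyperplane that avoids the origin. Let $\mathcal Y$ consist of $r$ copies of these columns in orthogonal coordinate blocks. Then $|\mathcal Y|=rN$ and $D+1=r(N-2)$.

**A stable dense rule.** View the $g_y$ as vectors in the plane $S$. Their lengths lie between two positive absolute constants. The six lines spanned by the forms $s_i$ and $s_i-s_{i-1}$ are spaced $30^\circ$ apart, and $g_{a_i}$ makes a nonzero angle of less than $4^\circ$ with $-s_i$. The $g_y$ lie on the rays of $s_i$, $s_i-s_{i-1}$ and $g_{a_i}$. Consequently no two are opposite. Moreover, among any three distinct such rays, two span lines at an angle of at least $26^\circ$.

In each block, select the solution $p=p^0(x)+g(s)$ that maximizes $t=\min_yp_y$. By linear programming duality, some convex combination of the $g_y$ vanishes and involves only constraints that are tight at every optimum. A minimal such combination has three terms, on distinct rays.

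The three equations $g_y(s)-t=-p_y^0(x)$ have a determinant whose absolute value is twice the area of the triangle with vertices $g_y$. That triangle contains the origin, so its area is bounded below by an absolute constant. The optimum is therefore unique and piecewise linear in $x$, and it is $C$-Lipschitz into $\ell_\infty$. It is nonnegative whenever a nonnegative solution exists. Hence $\Lambda_\infty\le C|\mathcal Y|=O(D)$.

**Sparse rules.** For $u\in\triangle^3$, let $p^u$ give weight $u_i$ to both $b_i$ and $a_{i+1}$, and weight $2$ to each auxiliary column. Put $x(u)=A_1p^u$. Any nonnegative solution of $A_1p=x(u)$ has the form $p^u+g(s)$. Its weights on $b_i$ and $a_i$ are
$$\beta_i=u_i+s_i,\qquad\alpha_i=u_{i-1}-(1-\varepsilon)s_i-\varepsilon s_{i-1},\qquad\textstyle\sum_i\alpha_i=\sum_i\beta_i=1.$$
In particular $|s_i|\le1$, so every auxiliary weight is at least $1$. Let $\kappa=3\varepsilon$ and $U=\{u\in\triangle^3:\min_iu_i\ge\kappa\}$. We make two observations.

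(i) If $u\in U$, then $\alpha_i+\beta_i\le1-\kappa+2\varepsilon<1$. So at least two of the $\alpha_i$ and at least two of the $\beta_i$ are positive.

(ii) If $u=e_i$, then $\beta_{i+1},\beta_{i+2},\alpha_{i+2}\ge0$ force $s=0$. So $\beta_i=1$.

Fix a rule with finite Lipschitz constant $L$. Apply it to $(x(u^1),\dots,x(u^r))$, dividing the input and multiplying the output by the total mass, which is constant. This rescaling preserves $L$, and yields weights $\beta^1,\dots,\beta^r$ that depend continuously on $(u^1,\dots,u^r)$. Define
$$\phi_i(\beta)=\kappa+(1-3\kappa)\frac{\beta_{i-1}\beta_{i+1}}{\beta_1\beta_2+\beta_2\beta_3+\beta_3\beta_1}.$$
By (i), the map $(u^j)_j\mapsto(\phi(\beta^j))_j$ is continuous from $U^r$ to itself. By Brouwer's theorem, it has a fixed point.

Suppose that all $\beta_i^j$ are positive at this point. Then each block uses at least $N-1$ columns, and the support has size at least $D+1+r$.

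A $(D+r)$-sparse rule must therefore have some $\beta_i^j=0$, which gives $u_i^j=1-2\kappa$. Replace $u^j$ by $e_i$. The input moves by at most $R\|p^{u^j}-p^{e_i}\|_1=24\varepsilon R$, where $R$ is the largest column norm. By (ii), $\beta_i^j$ moves from $0$ to $1$. Hence $L\ge1/(24\varepsilon R)$. We have $R\le\sqrt2$ in the real case and $R\le\sqrt{9k+7}$ in the binary case. ∎

### A.2 Splitting a distribution along nearby faces

This section prepares the proofs of Propositions 2 and 3. Let $\mathcal Y$ have diameter $1$, and write $n=D+1$.

An *$L$-Lipschitz family* assigns to each $\mu$ a nonempty compact convex set $\mathcal P(\mu)$ of distributions with mean $\mu$, such that every element of $\mathcal P(\mu)$ is within $L\|\mu-\tilde\mu\|$ of $\mathcal P(\tilde\mu)$. A rule is a special case.

Place $\mathcal Y$ isometrically in the unit ball of $\mathbb R^D$ and append a coordinate $1$, called the mass. Then $\|y\|\le2$, and $\mathcal C=\operatorname{cone}(\mathcal Y)$ is a pointed, full-dimensional cone in $\mathbb R^n$. The positively homogeneous extension of $\mathcal P$ to $\mathcal C$ is $(1+2L)$-Lipschitz, and we rename this constant $L$. Faces now mean faces of $\mathcal C$.

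For $x\in\mathcal C$ and $t\ge0$, let $F_t(x)$ be the intersection of all faces at distance at most $t$ from $x$. Put
$$W_y(x)=\min_{G\not\ni y}\operatorname{dist}(x,G),\qquad w_F(x)=\Big[\min_{y\in F}W_y(x)-\max_{y\notin F}W_y(x)\Big]_+.$$
Here $G$ ranges over faces, $F$ is a nonzero face, $y$ ranges over $\mathcal Y$, and an empty maximum is $0$.

We have $y\in F_t$ exactly when $W_y>t$, and $w_F$ is the length of $\{t:F_t=F\}$. The $F_t$ form a chain. So at most $n$ of the $w_F$ are positive, and the $W_y$ take at most $n$ positive values. Since each $W_y$ is $1$-Lipschitz,
$$\sum_{F\ni y}w_F=W_y,\qquad\sum_F|w_F(x)-w_F(\tilde x)|\le4n\|x-\tilde x\|.\tag{2}$$

> **Lemma 1.** For every face $F$ and $v\in\operatorname{span}F$, there is $u$ supported on $F$ with $Au=v$ and $\|u\|_1\le L\|v\|$.

*Proof.* Take $x$ in the relative interior of $F$ and $t>0$ with $x+tv\in F$. Choose $q\in\mathcal P(x)$ and $\tilde q\in\mathcal P(x+tv)$ at distance at most $Lt\|v\|$. Both are supported on $F$, so $u=(\tilde q-q)/t$ works. ∎

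A *reserve* is a Lipschitz map $\rho:\mathcal C\to\mathbb R_+^{\mathcal Y}$ of the form $\rho_y(x)=c_y(x)W_y(x)$, with $c_y\ge0$ and $\sum_yc_y\le1/2$. It is mass that we set aside to absorb later corrections.

> **Lemma 2.** Let $\rho$ be a $\lambda$-Lipschitz reserve and let $M=n^2L(1+2\lambda)$. Then $x'=x-A\rho(x)$ lies in $\mathcal C$. For $q\in\mathcal P(x')$, define $q_y^F=q_yw_F(x)/W_y(x)$ if $y\in F$ and $W_y(x)>0$, and $q_y^F=0$ otherwise. Then $\sum_Fq^F=q$ and $\|q^F\|_1\le Mw_F(x)$. For any second such pair $(\tilde x,\tilde q)$,
> $$\sum_F\|q^F-\tilde q^F\|_1\le\|q-\tilde q\|_1+8nM\|x-\tilde x\|.$$

*Proof.* The ray $x-sy$, $s\ge0$, leaves $\mathcal C$ through a facet not containing $y$. Hence $x-\frac12W_yy\in\mathcal C$, and $x'\in\mathcal C$ by convexity.

The map $x\mapsto x'$ is $(1+2\lambda)$-Lipschitz. It sends each face into itself, because $x'$ and $x-x'$ both lie in $\mathcal C$. Comparing $x$ with its nearest point in a face $G$ therefore gives
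$$q(\mathcal Y\setminus G)\le L(1+2\lambda)\operatorname{dist}(x,G).$$
At most $n$ of the faces defining $F_t$ already have intersection $F_t$. So $q\{y:W_y\le t\}\le nL(1+2\lambda)t$. It follows that $q_y=0$ when $W_y=0$. Summing over the positive values of $W$ gives $\sum_{y:W_y>0}q_y/W_y\le M$. This proves the first two claims about the $q^F$.

By (2), the vector $(w_F/W_y)_{F\ni y}$ changes by at most $8n\|x-\tilde x\|/W_y(x)$ in $\ell_1$. This also holds when $W_y(\tilde x)=0$ and the vector at $\tilde x$ is taken to be zero. Multiplying by $q_y$ and summing proves the last claim. ∎

### A.3 Proof of Proposition 2

Suppose that a sequence of output spaces of dimension $D$ and diameter $1$ has $\Lambda_\infty\le L$ and $\Lambda_{4n}\to\infty$. We may keep only the vertices, since replacing each other point by a fixed mixture of vertices does not increase $\ell_1$ distances. Distinct vertices are at least $2/L$ apart, so their number is bounded.

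Homogenize as in §A.2. Along a subsequence, the index set $I$ and the faces, viewed as subsets of $I$, are fixed, and the matrices $A$ converge to some $A_0$. By Lemma 1, the nonzero singular values of the submatrix of each face are at least $1/L$. Thus **every face has the same rank in $A_0$ as in $A$**.

Below, all bounds and $o(1)$ terms are uniform in $x$ along the subsequence. We construct a $4n$-sparse rule with bounded Lipschitz constant, which is a contradiction. It suffices to do so on the interior of $\mathcal C$, where all $W_y>0$, and extend by continuity.

**A sparse reserve.** Fix numbers $\gamma_y\in[1,2]$ whose logarithms are linearly independent over $\mathbb Q$, and fix a small $\delta>0$. Put
$$\widehat W_y=\gamma_yW_y,\qquad V_y=\max_S\min_{z\in S}\widehat W_z,\qquad\rho_y=\frac{[\widehat W_y-e^{-\delta}V_y]_+}{4|I|},$$
where $S$ ranges over the sets whose columns span column $y$ in $A_0$. This is a reserve with bounded Lipschitz constant.

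Let $J$ be a basis of $A_0$ chosen greedily by decreasing $\widehat W$. For $b\in J$ we have $V_b=\widehat W_b$, so $\rho_b=c\widehat W_b$ with a fixed $c>0$. For $y\notin J$ we have $V_y=\widehat W_{b(y)}\ge\widehat W_y$ for some $b(y)\in J$. If also $\rho_y>0$, then $|\log\widehat W_y-\log\widehat W_{b(y)}|<\delta$.

Form a multigraph on the at most $n$ values of $W$, joining $W_y$ to $W_{b(y)}$ for each $y\notin J$ with $\rho_y>0$. If there are at least $n$ edges, there is a cycle, possibly a loop. Summing along it cancels the terms $\log W$ and leaves
$$\Big|\sum\pm(\log\gamma_y-\log\gamma_{b(y)})\Big|<n\delta.$$
The $y$ are distinct and lie outside $J$, so this sum is nonzero. There are finitely many such sums, and we choose $\delta$ small enough to exclude them all. Hence $|\operatorname{supp}\rho|<2n$.

**Conditioning of the reserve.** Let $J'$ be a basis of $A_0$ chosen greedily by decreasing $W$. Far along the sequence, it is also a basis of $A$. Because the ranks of faces agree, $J'\cap F_t$ spans $F_t$ in both matrices, for every $t$. Therefore $\omega=\prod_{b\in J'}W_b$ is the largest such product over all bases of $A$.

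Let $R=\operatorname{diag}(\rho)$ and $\Sigma=ARA^\top$. Since $\prod_{b\in J}\widehat W_b\ge\omega$, the Cauchy–Binet formula gives
$$\det\Sigma\ge c^n\omega\det(A_J)^2,\qquad y^\top\operatorname{adj}(\Sigma)z=\sum_{|S|=n-1}\det(A_S,y)\det(A_S,z)\prod_{b\in S}\rho_b.$$
In a nonzero term, $S\cup\{z\}$ is a basis of $A$, so $W_z\prod_{b\in S}\rho_b\le\omega$. As $|\det A_J|$ is bounded below,
$$|y^\top\Sigma^{-1}z|=O(1/W_z)\qquad\text{for all }y,z\in\mathcal Y.\tag{3}$$
By symmetry, $RA^\top\Sigma^{-1}A$ is bounded. So is $RA^\top\Sigma^{-1}$, since $A$ has a bounded right inverse.

**Sparsifying the remainder.** Let $q$ be the value of the given rule at $x'$, split as in Lemma 2. On tuples $(u^F)_F$ with $u^F$ supported on $F$, consider the fixed linear map
$$T\big((u^F)_F\big)=\Big(A_0\sum_Fu^F,\ (\mathbf 1^\top u^F)_F\Big).$$
Triangulate the cone generated by the columns of $T$, using these columns. This gives a fixed piecewise linear, hence Lipschitz, choice of nonnegative preimages supported on independent columns.

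Let $(u^F)_F$ be the chosen preimage of $T((q^F)_F)$, and let $u=\sum_Fu^F$. At most $n$ faces have positive mass, so the columns used lie in a space of dimension $2n$. Thus $|\operatorname{supp}u|\le2n$. Moreover, $u$ has bounded Lipschitz constant, $A_0u=A_0q$, and $u_y,q_y\le MW_y$ by (2).

**Correcting the mean.** The coordinates of $e=A(q-u)$ in the basis $J'$ are
$$\big(A_{J'}^{-1}A-A_{0,J'}^{-1}A_0\big)(q-u).$$
The two matrices differ by $o(1)$, and in both the entry $(b,y)$ vanishes unless $W_b\ge W_y$. Coordinate $b$ is therefore $o(1)W_b$. By (3), the vector $v=A^\top\Sigma^{-1}e$ has $\|v\|_\infty=o(1)$.

Set $p=u+\rho+Rv$. Eventually $p\ge0$. Its support has size at most $4n$, and $Ap=Aq+A\rho=x$. Finally, $Rv$ is locally Lipschitz, and almost everywhere along any segment,
$$\mathrm d(Rv)=(\mathrm dR)v+RA^\top\Sigma^{-1}\big(\mathrm de-A(\mathrm dR)v\big).$$
The right side is bounded, so $p$ has bounded Lipschitz constant. ∎

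### A.4 Proof of Proposition 3

We need two lemmas. The first is a known form of the facial distance bound (see Peña and Rodríguez, 2019), proved here for completeness.

> **Lemma 3.** The sets of all distributions with a given mean form a $2/\Phi$-Lipschitz family.

*Proof.* Let $q$ have mean $\mu$, and let $\tilde q$ be an $\ell_1$-nearest distribution with mean $\tilde\mu\ne\mu$. The optimality conditions give an affine function $\ell\le1$ on $\mathcal Y$, with $\ell=1$ where $\tilde q>q$ and $\ell\le-1$ where $\tilde q<q$. Write $\tilde q-q=t(u-v)$, where $u,v$ are distributions with disjoint supports. Then $u$ is supported on the face $\{\ell=1\}$ and $v$ is supported outside it. Hence $\|\tilde\mu-\mu\|\ge t\Phi=\frac12\Phi\|\tilde q-q\|_1$. ∎

The second lemma uses Proposition 4, whose proof is independent of this section.

> **Lemma 4.** Let $S$ be a finite subset of the unit ball of $\mathbb R^D$, and let $0<\delta<1$. There is a map $\pi:\operatorname{conv}(S)\to\triangle^S$ with supports of size at most $2n$ and Lipschitz constant $(n/\delta)^{O(1)}$, such that the mean of $\pi(\mu)$ is within $\delta$ of $\mu$.

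*Proof.* Round $S$ to a grid of mesh $\delta/(2\sqrt D)$, which moves each point by at most $\delta/4$. Keep one point per occupied node, and let $\bar A$ list these nodes. The case of a single node is trivial.

Apply Proposition 4 to the rescaled nodes, with the largest allowed $r$. This gives offsets $\xi$ of range $m\le(n/\delta)^{O(1)}$ and supports of size at most $2n$. With $T=16(m+1)/\delta^2$, define
$$\pi(\mu)=\operatorname*{argmin}_p\ \tfrac T2\|\bar Ap-\mu\|^2+\tfrac12\|p\|^2-\langle\xi,p\rangle.$$
This is the offset sparsemax at $\theta=T(\mu-\bar A\pi(\mu))$, so it is $2n$-sparse. Some $p$ has $\|\bar Ap-\mu\|\le\delta/4$. Comparing objective values gives $\|\bar A\pi(\mu)-\mu\|\le\delta/2$, and undoing the rounding adds at most $\delta/4$.

Finally, let $\Delta=\pi(\mu)-\pi(\tilde\mu)$. Adding the two optimality conditions gives $\|\Delta\|^2+T\|\bar A\Delta\|^2\le T\langle\bar A\Delta,\mu-\tilde\mu\rangle$. So $\|\Delta\|\le\frac12\sqrt T\|\mu-\tilde\mu\|$, and by sparsity $\|\Delta\|_1\le\sqrt{nT}\|\mu-\tilde\mu\|$. ∎

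By Lemma 3, it suffices to turn an $L$-Lipschitz family into a $3n^2$-sparse rule with Lipschitz constant $(nL)^{O(1)}$. We work in the setting of §A.2.

**The reserve.** For each nonzero face $F$, choose a basis $J_F\subset\mathcal Y\cap F$ of its span with maximum volume. By Cramer's rule, every $y\in\mathcal Y\cap F$ has coordinates in $[-1,1]$ in this basis. By Lemma 1, every $v\in\operatorname{span}F$ then has coordinates bounded by $L\|v\|$.

Let $\eta=1/(2n^2)$ and $\rho=\eta\sum_Fw_F\mathbf 1_{J_F}$. By (2), this is a $2$-Lipschitz reserve, so Lemma 2 applies with $M=5n^2L$.

**Selecting the pieces.** The set $Z(x)=\{(Aq^F)_F:q\in\mathcal P(x')\}$ is compact and convex. By Lemma 2, it is $(nL)^{O(1)}$-Lipschitz in Hausdorff distance. Let $(z_F(x))_F$ be its Steiner point,
$$\mathbb E\Big[\operatorname*{argmax}_{z\in Z(x)}\langle g,z\rangle\Big]=\mathbb E\Big[g\max_{z\in Z(x)}\langle g,z\rangle\Big],$$
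where $g$ is a standard Gaussian vector and the equality is integration by parts.

The left side lies in $Z(x)$. Hence $z_F\in F$, the mass of $z_F$ is at most $Mw_F$, and $\sum_Fz_F=x'$. Any two sets $Z(x)$ and $Z(\tilde x)$ lie in a common coordinate subspace of dimension at most $2n^2$. Evaluating the right side in that subspace shows that their Steiner points differ by at most $2n^2$ times their Hausdorff distance.

**The rule.** Let $\pi_F$ be the homogeneous extension of the map of Lemma 4 for the points of $F$, with $\delta=\eta/(LM)$. Let $c_F$ be the coordinate vector of $z_F-A\pi_F(z_F)$ in the basis $J_F$. Then $\|c_F\|_\infty\le L\delta Mw_F=\eta w_F$. Therefore
$$p(x)=\sum_F\big(\pi_F(z_F)+\eta w_F\mathbf 1_{J_F}+c_F\big)$$
is nonnegative, and $Ap(x)=x'+A\rho=x$. At any point, at most $n$ terms are nonzero. Each is $3n$-sparse and $(nL)^{O(1)}$-Lipschitz, which proves the claim. ∎

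### A.5 Proof of Proposition 4

Let $w=\frac14(8DB)^{-D/r}$ and $\beta=(2D+2)/w$. Take $\xi=\beta\zeta$, where the $\zeta_y$ are independent with $\Pr(\zeta_y\le t)=\exp(-e^{-t})$.

For an affinely independent set $\sigma\subset\mathcal Y$ of size $D+1$, let $\ell_\sigma$ be the affine function on $\operatorname{aff}(\mathcal Y)$ that interpolates $\zeta$ on $\sigma$. Call $\sigma$ a *cell* if $\ell_\sigma\ge\zeta$ on $\mathcal Y$. Almost surely, the cells triangulate $\operatorname{conv}(\mathcal Y)$. Projecting $\operatorname{aff}(\mathcal Y)$ injectively onto $D$ coordinates shows that $|\mathcal Y|\le B^D$ and, by volume, that there are at most $D!B^D$ cells. Call a cell *bad* if at least $r$ points outside it satisfy $\zeta_y\ge\ell_\sigma(y)-w$.

**A large support gives a bad cell.** Suppose that $\operatorname{supp}p(\theta)$ contains a set $S$ of size $D+1+r\le2D+2$. The affine function $\ell(y)=(\tau+1-\langle\theta,y\rangle)/\beta$ majorizes $\zeta$, and $\sum_{y\in S}(\ell(y)-\zeta_y)\le w$. The affine majorants of $\zeta$ form a pointed polyhedron, so this sum is minimized at a vertex $\ell_\sigma$. The cell $\sigma$ is bad.

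**Bad cells are unlikely.** Fix $\sigma$ and condition on the values of $\zeta$ on it. Put $\lambda_y=e^{-\ell_\sigma(y)}$ and $\lambda=\sum_{y\notin\sigma}\lambda_y$. Then $\sigma$ is a cell with probability $e^{-\lambda}$. Since $w\le1$,
$$\Pr\big(\ell_\sigma(y)-w\le\zeta_y\le\ell_\sigma(y)\big)=e^{-\lambda_y}-e^{-e^w\lambda_y}\le2w\lambda_ye^{-\lambda_y}.$$
A union bound over sets of $r$ points shows that $\sigma$ is a bad cell with conditional probability at most
$$e^{-\lambda}(2w\lambda)^r/r!\le(4w)^re^{-\lambda/2}.$$

Adding $\log2$ to $\zeta$ on $\sigma$ halves $\lambda$, and the density of $\zeta_y+\log2$ is at most twice that of $\zeta_y$. Hence
$$\mathbb E\,e^{-\lambda/2}\le2^{D+1}\,\mathbb E\,e^{-\lambda}=2^{D+1}\Pr(\sigma\text{ is a cell}).$$
Summing over $\sigma$, the expected number of bad cells is at most $(4w)^r2^{D+1}D!B^D\le1/2$.

With probability at least $1-2e^{-2}>1/2$, all $|\zeta_y|$ are at most $\log|\mathcal Y|+2$. Some outcome therefore has no bad cell and satisfies $\max\xi-\min\xi\le2\beta(D\log B+2)$. ∎

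### A.6 Proof of Proposition 5

Write $m=m(H)$ and $\xi_y=h_y'(0)$. Since $h_y'(t)\le\xi_y-t$, we have $m\ge1$ and $|\xi_y-\xi_z|\le m$. For each $\theta$, the optimality conditions give a threshold $\tau$ such that
$$p_y(\theta)\le[\langle\theta,y\rangle+\xi_y-\tau]_+,\qquad p_y(\theta)>0\ \text{ whenever }\ \langle\theta,y\rangle+\xi_y>\tau.\tag{4}$$

Suppose that all points of $\mathcal Y$ are vertices, and that some face is the product of a polytope $Q$ with an $r$-dimensional simplex. Denote the vertices of this face by $(u,j)$, with $0\le j\le r$. We claim that the chromatic number $\chi$ of the graph of $Q$ satisfies
$$\chi\le(22mr)^r.\tag{5}$$

**Proof of the claim.** Let $\eta=1/(5r+5)$. Color each vertex $u$ of $Q$ by rounding $(\xi_{u,j}-\xi_{u,0})_{j=1}^r$ down to multiples of $\eta$. This uses at most $(2m/\eta+2)^r\le(22mr)^r$ colors.

Suppose that an edge of $Q$ is monochromatic. Its product with the simplex is a face $G$ of dimension $r+1$ with $2r+2$ vertices, on which $\xi$ is within $\eta$ of an affine function. So there is an affine $\ell$ with $0\le\xi-\ell\le2\eta$ on the vertices of $G$.

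Consider the affine extensions of $\ell$ to $\operatorname{aff}(\mathcal Y)$ with $\ell\ge\xi$ on $\mathcal Y\setminus G$. They form a pointed polyhedron, which is nonempty because $G$ is a face. At a vertex of this polyhedron, equality holds at $D-r-1$ or more points outside $G$. Write this extension as $\ell(y)=\tau_0-\langle\theta,y\rangle$.

If the threshold in (4) satisfied $\tau\ge\tau_0$, the total mass would be at most $(2r+2)\cdot2\eta<1$. So $\tau<\tau_0$, and the support has at least $(2r+2)+(D-r-1)=D+r+1$ points. This contradicts the hypothesis and proves (5).

**Integer outputs.** Let $\nu=\lfloor d/11\rfloor$. For each integer $0\le t<B^\nu$, list the $10\nu$ base-$B$ digits of $t,t^2,t^3,t^4$, and let $Q$ be the hull of these vectors. The function $(t-t_1)^2(t-t_2)^2$ is affine in the digits, so any two of the vectors span an edge. Thus $\chi=B^\nu$. Let $\mathcal Y$ be the product of this set of vectors with $\{0,e_1,\dots,e_r\}$, padded with zeros. Then (5) gives the first bound.

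**Permutation matrices.** Let $\nu=N-r-1$. Consider the block-diagonal permutation matrices whose first block, of size $\nu$, is arbitrary, and whose second block is supported on its first row, first column and diagonal. The second block is the identity or one of $r$ transpositions. These matrices therefore span a face of the required form, with $Q$ the Birkhoff polytope of order $\nu$.

Kane, Lovett and Rao (2017, Theorem 1.8) prove that every independent set in the graph of $Q$ has size at most $\nu!/2^{(\nu-4)/2}$. Hence $\chi\ge2^{(\nu-4)/2}$, and (5) gives the second bound. ∎
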